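# A Short Convergence Proof for Branch-and-Refine under Explicit Branching and Solver Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for the branch-and-refine method of Leyffer, Sartenaer, and Wanufelle. We assume bounded discrete and nonlinear variables, and either bounded linear variables or the existence of a minimizer. We also make explicit two conditions that the original proof takes for granted: branching must refine the relaxation, and the nonlinear subproblems must be solved. Under its stated fathoming rules, the method then stops with a feasible $\epsilon$-optimal point or detects infeasibility. The proof needs no envelope error estimate, differentiability, or node selection rule. The original pseudocode differs from the stated rules in one test, and we show that it can run forever. For that version, we prove that the incumbent is $\epsilon$-optimal after finitely many iterations if no node waits forever.

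**Keywords:** Mixed-integer nonlinear programming, global optimization, branch-and-refine, bound propagation, finite termination.

**AMS-MSC 2020:** 90C11, 90C26, 90C30, 90C57

## 1 Introduction

We study the branch-and-refine method of Leyffer, Sartenaer, and Wanufelle (2008), cited below as LSW. The method was designed for optimal power flow models, which combine discrete decisions with trigonometric equations. It applies to nonconvex mixed-integer nonlinear programs (MINLPs) of the form

$$\left\{\begin{array}{ll} \underset{x,y}{\text{minimize}} & g_0(x,y) \\ \text{subject to} & g_i(x,y) = 0,\quad i = 1,\ldots,m, \\ & x \in X,\ y \in Y \cap \mathbb{Z}^t,\ (x,y) \in P, \end{array}\right. \tag{P}$$

where $X$ and $Y$ are closed boxes, $P$ is a polyhedron, and the $g_i$ are composed of continuous unary and binary operations. Lower bounds come from linear programs (LPs) built from polyhedral envelopes. Upper bounds come from nonlinear programs (NLPs) with $y$ fixed.

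The main result of LSW, their Theorem 4.1, asserts that the method reaches a global optimum to accuracy $\epsilon$ in finitely many iterations when the discrete and nonlinear variables are bounded.

### 1.1 Convergence Techniques for MINLP

The classical theory of branch-and-bound examines an infinite sequence of nested nodes and asks that the bounds be consistent along it (Horst and Tuy, 1996, Chapter IV). Consistency must then be verified for each method. The upper bounds are the delicate part; see Kirst et al. (2015) and Füllner et al. (2021). Burlacu et al. (2020) and Grübel et al. (2023) prove finite termination for related refinement methods, which return approximately feasible points. Branch-and-refine must return a feasible point.

Our proof rests on one observation. After the linear variables are eliminated, both bounds at a node are controlled by *one continuous function, evaluated at two points of one box*. The algorithm already computes this box by bound propagation. When the box shrinks, the gap closes, whatever the quality of the envelopes.

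The ingredients are known. The argument along an infinite path is classical, and the convergence of interval bounds goes back to Moore (1966). Scott et al. (2011) use the fact that relaxations confined to interval bounds inherit their convergence. Projecting out variables is the idea behind Benders decomposition (Geoffrion, 1972). Our contribution is to combine them into a direct proof for this method.

The rest of this section explains how the original statement must be read. Section 2 eliminates the linear variables. Section 3 states the algorithm, proves the theorem, and compares the proof with the classical one. The Appendix verifies a counterexample.

### 1.2 Pitfalls in the Original Statement

LSW leave the branching rule open, but their proof presumes that branching drives the envelope error to zero. They also describe the update of the upper bound $U$ in two ways. Their fathoming rule F2, which their proof invokes, accepts any better NLP solution. Their pseudocode (Figure 7) accepts only values below $U-\epsilon$. Both points matter.

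**Example 1.1** *Let $\epsilon=1$ and consider*

$$\left\{\begin{array}{ll} \text{minimize} & v+y\\ \text{subject to} & v\ge x_1^2-x_2^2,\quad v\ge -1-2y,\quad x_1=x_2,\\ & x_1,x_2\in[0,4],\quad v\in[-3,3],\quad y\in\{0,1\}.\end{array}\right.$$

*A slack variable in $[0,19]$ puts this problem in the form (P). With the update of the pseudocode, the search never empties its list of nodes, however it branches. With the update of F2, the same failure occurs for badly chosen branching points.*

Read literally as a termination statement, the theorem is therefore false. We state the implicit assumptions in Section 3.2 and treat both updates.

## 2 Decomposition and Elimination of the Linear Variables

Let $u_1,\ldots,u_n$ be the *nonlinear variables*, that is, the components of $(x,y)$ that occur in a nonlinear term. Throughout, $u$ and $y$ are bounded. As in LSW, we decompose the nonlinear terms by setting $w_j=u_j$ for $j\le n$ and

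$$w_j=h_j(w_{j_1},w_{j_2}),\qquad j_1,j_2<j,\quad j=n+1,\ldots,N, \tag{2.1}$$

where a unary $h_j$ ignores its second argument.

A node $k$ is a box $X_k\times Y_k$, and node $1$ is $X\times Y$. Bound propagation assigns to node $k$ the box $W_k=\prod_j I_{k,j}$, where $I_{k,j}$ is the range of $u_j$ for $j\le n$ and

$$I_{k,j}=h_j(I_{k,j_1}\times I_{k,j_2}),\qquad j>n. \tag{2.2}$$

Each $h_j$ is assumed continuous on $I_{1,j_1}\times I_{1,j_2}$. The boxes $W_k$ are thus compact, and the box of a child lies in that of its parent.

Let $G$ be the set of $w\in W_1$ that satisfy (2.1). Every $g_i$ is affine in $(x,y,w)$, so (P) becomes

$$\text{minimize } c(x,y,w)\quad\text{subject to}\quad (x,y,w)\in\Pi,\quad w\in G,\quad y\in\mathbb Z^t. \tag{D}$$

Here $c$ is affine, and the polyhedron $\Pi$ collects all linear constraints, including $x\in X$, $y\in Y$, and $w_j=u_j$ for $j\le n$. Let $Q$ be the projection of $\Pi$ onto the coordinates $(y,w)$, and define

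$$\varphi(y,w)=\inf_x\{c(x,y,w):(x,y,w)\in\Pi\},\qquad (y,w)\in Q.$$

We need one standard fact from linear programming.

**Proposition 2.1** *If $X$ is bounded or (P) has a minimizer, then $Q$ is closed and $\varphi$ is finite and continuous on $Q$.*

**Proof.** We may assume $Q\neq\emptyset$. Eliminate $x$ from the system $(x,y,w)\in\Pi$, $c(x,y,w)\le z$ by the Fourier–Motzkin method (Schrijver, 1986, Section 12.2). This describes the projection of the system by finitely many nonnegative combinations of its inequalities. Those without $z$ describe $Q$. The others have the form $z\ge\ell_i(y,w)$ with $\ell_i$ affine. At least one of these occurs, since otherwise $\varphi\equiv-\infty$ on $Q$, which either hypothesis excludes. Hence $\varphi=\max_i\ell_i$. □

## 3 The Branch-and-Refine Method

### 3.1 Branching and Subproblems

Branching splits the range of a discrete or nonlinear variable in two, so that each feasible point of the node belongs to a child. Continuous linear variables enter no envelope and are never split. Within $\Pi$, node $k$ is therefore described by $y\in Y_k$ and $w\in W_k$.

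The relaxation $\mathrm{LP}_k$ minimizes $c$ subject to

$$(x,y,w)\in\Pi,\qquad y\in Y_k,\qquad w\in W_k,$$

and to linear envelope constraints. We write $z_{\mathrm{LP}_k}$ for its value and $(\bar x^k,\bar y^k,\bar w^k)$ for its solution.

We require only that the envelopes remove no feasible point of the node, so other valid constraints may be added freely. The envelopes of LSW meet this requirement by construction:

- A linear operation is imposed exactly.
- For a unary $h$, the argument is a convex combination $\sum_i\lambda_ia_i$ of breakpoints. The result must lie between $\sum_i\lambda_i(h(a_i)-e_i^-)$ and $\sum_i\lambda_i(h(a_i)+e_i^+)$, where $e_i^-$ and $e_i^+$ are the largest amounts by which the linear interpolant over- and underestimates $h$ on the pieces adjacent to $a_i$. A point on the graph of $h$ satisfies these constraints with its two interpolation weights.
- For a product, the arguments and result must form a convex combination of grid points $(a_i,b_l,a_ib_l)$. If $a=\sum_i\alpha_ia_i$ and $b=\sum_l\beta_lb_l$ are convex combinations, the weights $\alpha_i\beta_l$ give $(a,b,ab)$.

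When $\bar y^k$ is integral, $\mathrm{NLP}_k$ is problem (D) with $y=\bar y^k$ and $w\in W_k$. We write $(\hat x^k,\bar y^k,\hat w^k)$ for the local or global minimizer returned, and $z_{\mathrm{NLP}_k}$ for its value. Infeasible subproblems have value $+\infty$. Feasible ones have minimizers, by Proposition 2.1 and the compactness of $Y_k\times W_k$, and their values satisfy

$$z_{\mathrm{LP}_k}\ge\varphi(\bar y^k,\bar w^k),\qquad z_{\mathrm{NLP}_k}=\varphi(\bar y^k,\hat w^k). \tag{3.1}$$

The inequality follows from the definition of $\varphi$. The equality holds because fixing $w=\hat w^k$ in $\mathrm{NLP}_k$ leaves the LP that defines $\varphi$, and a local minimizer of an LP is global.

### 3.2 Algorithm and Assumptions

Fix a tolerance $\epsilon>0$ and an acceptance margin $\delta\in[0,\epsilon]$.

> **Algorithm 1.** Set $U=\infty$ and put node $1$ on the list. While the list is not empty:
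>
> 1. Remove any node $k$ and solve $\mathrm{LP}_k$.
> 2. If $z_{\mathrm{LP}_k}<U-\epsilon$ and $\bar y^k$ is integral, solve $\mathrm{NLP}_k$. If it gives $z_{\mathrm{NLP}_k}<U-\delta$, make its solution the incumbent and set $U=z_{\mathrm{NLP}_k}$.
> 3. If $z_{\mathrm{LP}_k}\ge U-\epsilon$, fathom the node. Otherwise branch, propagate the bounds, rebuild the envelopes, and add both children to the list.

A waiting node may also be fathomed once a valid lower bound for it reaches $U-\epsilon$. The test in Step 3 combines the three fathoming rules of LSW. The choice $\delta=0$ gives the update of their rule F2, and $\delta=\epsilon$ gives their pseudocode.

A *path* is a sequence of nodes, each a child of the preceding one. We assume the following.

**A1.** Every infinite path has infinitely many nodes with $\bar y^k$ integral.

**A2.** One of the following holds.

- **(a)** On every infinite path, the range of each nonlinear variable shrinks to a point. The solver returns a *local* minimizer of every feasible NLP.
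- **(b)** On every infinite path, the envelope errors $\bar w^k_j-h_j(\bar w^k_{j_1},\bar w^k_{j_2})$ tend to zero. The solver returns a *global* minimizer of every feasible NLP.

Assumption A1 holds whenever fractional variables are branched on first, because a bounded integer range can be split only finitely often. Case (b) is the setting of the proof in LSW, where the errors are taken to vanish and $z_{\mathrm{NLP}_k}$ is defined as a minimum. Case (a) assumes nothing about the errors and allows a local solver. Some condition on the solver is unavoidable: until it finds a feasible point, no feasible node can be fathomed.

For example, we may branch on a fractional variable if there is one, and otherwise bisect the longest range of a nonlinear variable, discrete or continuous. On an infinite path, all but finitely many steps then halve a longest range, so A1 and the branching condition in (a) hold. This rule never lacks a candidate. Indeed, if $\bar y^k$ is integral and all these ranges are points, then $W_k$ is a single point of $G$, so (3.1) gives $z_{\mathrm{NLP}_k}\le z_{\mathrm{LP}_k}$ and the node is fathomed.

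### 3.3 Convergence Proof

**Theorem 3.1** *Suppose that the discrete and nonlinear variables are bounded, that $X$ is bounded or (P) has a minimizer, and that A1 and A2 hold. Let $z^*$ be the optimal value of (P), with $z^*=\infty$ if (P) is infeasible.*

*(i) If $\delta<\epsilon$, then Algorithm 1 stops after finitely many iterations with $U\le z^*+\epsilon$, in whatever order the nodes are selected. It thus returns a feasible $\epsilon$-optimal point if (P) is feasible, and no incumbent otherwise.*

*(ii) If $\delta=\epsilon$ and no node stays on the list forever, then $U\le z^*+\epsilon$ after finitely many iterations.*

**Proof.** Consider any infinite path. By A1 and the boundedness of $Y$, it contains an infinite set $K$ of nodes at which $\bar y^k$ equals the same integer vector $y^\circ$. These nodes were branched on, so the NLP solver was called at each. We claim that these NLPs are feasible and that

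$$\liminf_{k\in K}\ (z_{\mathrm{NLP}_k}-z_{\mathrm{LP}_k})\le0. \tag{3.2}$$

In case (a), the nested boxes $W_k$ shrink to a point $w^\circ\in G$. Their first $n$ sides shrink by assumption. If the sides $j_1$ and $j_2$ shrink to $w^\circ_{j_1}$ and $w^\circ_{j_2}$, then side $j$ shrinks to $h_j(w^\circ_{j_1},w^\circ_{j_2})$, by (2.2) and continuity. Hence $\bar w^k\to w^\circ$, and $(y^\circ,w^\circ)\in Q$ because $Q$ is closed. Since $w^\circ\in G\cap W_k$, every $\mathrm{NLP}_k$ with $k\in K$ is feasible. The points $\hat w^k\in W_k$ also tend to $w^\circ$, and (3.1) yields

$$z_{\mathrm{NLP}_k}-z_{\mathrm{LP}_k}\le\varphi(y^\circ,\hat w^k)-\varphi(y^\circ,\bar w^k)\to0.$$

In case (b), let $w^\circ$ be a cluster point of $(\bar w^k)_{k\in K}$. It lies in every $W_k$ on the path, it lies in $G$ because the errors vanish, and again $(y^\circ,w^\circ)\in Q$. The NLPs are therefore feasible, and global optimality gives $z_{\mathrm{NLP}_k}-z_{\mathrm{LP}_k}\le\varphi(y^\circ,w^\circ)-\varphi(y^\circ,\bar w^k)$. This proves the claim.

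Let $U_k$ be the value of $U$ after Step 2 at a node $k\in K$. The node was not fathomed, so

$$z_{\mathrm{LP}_k}+\epsilon<U_k\le z_{\mathrm{NLP}_k}+\delta. \tag{3.3}$$

(i) If $\delta<\epsilon$, then (3.3) contradicts (3.2). The search tree thus has no infinite path. A binary tree without an infinite path is finite (König's lemma), so the algorithm stops. If (P) is feasible, a minimizer lies in some fathomed node. The lower bound of that node is at most $z^*$ and at least $U-\epsilon$, since $U$ never increases. Hence $U\le z^*+\epsilon$.

(ii) We may assume that (P) is feasible. Follow a path of nodes containing a fixed minimizer. If it ends in a fathomed node, we conclude as in (i). Otherwise it is infinite and $z_{\mathrm{LP}_k}\le z^*$ along it, so (3.2) and (3.3) show that the limit of $U$ is at most $z^*+\epsilon$. Each update lowers $U$ by more than $\epsilon$, and $U\ge z^*$. The limit is therefore reached after finitely many iterations. □

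### 3.4 Comparison with the Classical Argument

The proof in LSW is brief, but it omits the main step. It infers from a small envelope error that a fathoming rule applies. A small error, however, is compatible with a feasible LP and an infeasible NLP, and an error below $\epsilon$ in the constraints does not bound the gap in the objective by $\epsilon$.

A classical completion would estimate the error of each envelope and carry the estimates through the computational graph. It would then show that the lower bounds converge, that infeasible nodes are eventually deleted, and that the upper bounds converge. The last task needs care because the ranges of the linear variables do not shrink.

In our proof, the inclusion $\bar w^k\in W_k$ replaces the error estimates, the closedness of $Q$ settles feasibility, and the continuity of $\varphi$ handles both bounds at once. No proposition or theorem of LSW is used.

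## 4 Conclusion

Under the boundedness hypotheses of Theorem 3.1 and Assumptions A1 and A2, branch-and-refine terminates correctly for every acceptance margin $\delta<\epsilon$, including the one in its stated fathoming rules. Example 1.1 shows that termination can fail at $\delta=\epsilon$, and that it can fail without a condition on branching. When the ranges of the nonlinear variables shrink to points, the propagated bounds alone make the relaxation tight enough for convergence. Any valid envelope may then replace the original one without a new proof.

## A Verification of Example 1.1

The feasible points have $v\ge0$, so all feasible objective values are nonnegative. For fixed $y$ the feasible set is convex, and every local minimizer has $v=0$ and value $y$.

Let $q_1$ and $q_2$ be the LP variables for $x_1^2$ and $x_2^2$. Suppose that the ranges of $x_1$ and $x_2$ both contain $[a,b]$. Each square is relaxed by a convex set containing its graph. At $x_1=x_2=(a+b)/2$, the relaxation therefore admits $q_1=(a+b)^2/4$ and $q_2=(a^2+b^2)/2$, for which

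$$q_1-q_2=-(b-a)^2/4. \tag{A.1}$$

*The update of the pseudocode ($\delta=\epsilon=1$).* At the root, (A.1) with $[a,b]=[0,4]$ allows $(v,y)=(-3,1)$, of value $-2$. Since $v+y\ge-1-y$, every LP solution has $y=1$. The NLP sets $U=1$. No feasible value is below $U-\delta=0$, so $U$ never changes again.

Call a node *persistent* if $0\in Y_k$ and the ranges of $x_1$ and $x_2$ share an interval of positive length. The root is persistent. At a persistent node, (A.1) with $y=0$ gives $z_{\mathrm{LP}_k}<0=U-\epsilon$, so the node cannot be fathomed. Any branching leaves a persistent child. The list therefore never empties.

*Badly chosen branching points ($\delta=0$, $\epsilon=1$).* Split $x_1$ at $3+\frac12$ at the root, and at $3+\frac13,\ 3+\frac14,\ldots$ in the successive left children. At all these nodes, both ranges contain $[0,3]$. By (A.1), the LP allows $(v,y)=(-\frac94,1)$. Hence $z_{\mathrm{LP}_k}\le-\frac54<-1\le U-\epsilon$, and none of these nodes is fathomed. □
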